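# Dynamic programs with two product terms and interval constraints in O(n log n) time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Van Hoesel, Wagelmans and Moerman showed that a dynamic program with $n$ states can be solved in $O(n\log n)$ time if moving from state $j$ to any later state $i$ costs $A_i+B_j+C_iD_j$. We obtain the same bound when the cost contains a second product $C_i'D_j'$ and, in addition, each state has an arbitrary interval of admissible predecessors, or each state has an arbitrary interval of admissible successors. If the admissible transitions are a union of $K$ such intervals, time and space are $O((n+K)\log n)$. The algorithm is deterministic, runs on the real RAM, and needs no monotonicity. For $K=O(n)$ it is optimal in the algebraic computation tree model. It also supports planar nearest neighbour queries in $O(\log n)$ time under a known number $n$ of updates, at $O(\log n)$ amortized cost per update, if deletion times are announced at insertion. Finally, we solve the original recursion in $O(n\log\log n)$ time when the sorted orders of the $C_i$ and the $D_j$ are given.

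**Keywords:** Dynamic programming; Computational geometry; Lower envelopes; Lot-sizing

## 1. Introduction

A dynamic program can be solved without inspecting all its arcs only if their costs have some structure. A classical example is the economic lot-sizing problem (ELS), for which $O(n\log n)$ algorithms were found by Aggarwal and Park [2], Federgruen and Tzur [13] and Wagelmans et al. [18]. Van Hoesel, Wagelmans and Moerman [17] isolated the structure responsible. Their Theorem 1 states that

$$G(0):=0,\qquad G(i):=A_i+\min_{0\le j<i}\{G(j)+B_j+C_iD_j\},\quad 1\le i\le n, \tag{1}$$

can be solved in $O(n\log n)$ time by maintaining a lower envelope of lines. We study the more general recursion

$$G(0):=0,\qquad G(i):=A_i+\min_{j:\,(j,i)\in\mathcal A}\{G(j)+B_j+C_iD_j+C_i'D_j'\},\quad 1\le i\le n, \tag{2}$$

where an empty minimum is $+\infty$. The arc set $\mathcal A$ is given as the union of $K$ distinct sets of two kinds:

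- a *window* $\{(j,i): l\le j\le u\}$ of a state $i$, where $u<i$;
- a *lifetime* $\{(j,i): a\le i\le b\}$ of a state $j$, where $j<a$.

Recursion (1) is the case in which $C_i'=0$ and every $i$ has the window $[0,i-1]$. Numbering the nodes of a rooted tree in preorder or postorder shows that minima over all ancestors, or over all descendants, are covered too.

The second product turns lines into planes, and a single insertion may then change a large part of the envelope. The usual remedy is to split the relevant planes into $O(\log n)$ static sets and to search each of them (Bentley and Saxe [5], Dobkin and Suri [12]). For $K=O(n)$ this takes $O(n\log^2n)$ time. The fully dynamic structure of Brodal and Jacob [6] handles lifetimes in optimal time, but only for lines.

The closest earlier work is that of Iacono and Nekrich [15] on planar nearest neighbours, the special case in which all planes touch a paraboloid. They achieve $O(\log n)$ query time and $O(\log^{1+\varepsilon}n)$ amortized update time, both for insertions alone and with announced deletions. Afshani, Nekrich and Staals [1] compare a point with many static envelopes at a cost of roughly $\sqrt{\log n}$ per envelope.

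Our main result, Theorem 6, solves (2) in $O((n+K)\log n)$ time. The geometric tools are developed in Section 2. Thinning is the construction of Dobkin and Kirkpatrick [11]. Witnesses and Lemma 2 are in essence Chan's version [7] of Chazelle's linear-time intersection of polyhedra [9]; we give proofs because we need a variant that covers degenerate inputs. Passing samples from one set to the next is the idea of fractional cascading [10]. That it suffices to certify that a set cannot improve the current value was observed in [15].

Section 3 contains the two constructions on which the result rests. With lifetimes, the difficulty is that hidden planes reappear when others expire. With windows, it is that samples from outside the window must not enter the search. Section 4 gives applications to side constraints in (1), to lot-sizing and to nearest neighbours. Section 5 treats (1) with presorted coefficients, and Section 6 concludes.

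Throughout, arithmetic operations and comparisons on reals, and the usual word operations on indices, take unit time.

## 2. Geometric techniques for envelopes of planes

Put $x_i=(C_i,C_i')$ and
$$\varphi_j(y,y')=G(j)+B_j+D_jy+D_j'y'.$$
Then $G(i)-A_i$ is the minimum of $\varphi_j(x_i)$ over the admissible $j$. We fix a triangle $\Delta$ that contains all $x_i$, and consider functions on $\Delta$ only.

An *envelope* $E$ is the pointwise minimum of finitely many affine functions. The *cell* of a function is the convex polygon on which it attains the minimum. We discard duplicates and functions whose cell has no interior. The number of remaining functions is the *size* $|E|$, and the empty envelope has size 0.

We store $E$ as the boundary of the polyhedron
$$P(E)=\{(x,z):x\in\Delta,\ z\le E(x)\}.$$
By Euler's formula it has $O(|E|)$ vertices and edges. Two functions are *neighbours* if their cells share a side. Since a polygon is determined by its sides,

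$$\operatorname{cell}(\varphi)=\{x\in\Delta:\varphi(x)\le\psi(x)\text{ for all neighbours }\psi\text{ of }\varphi\}. \tag{3}$$

For a finite set $W\subset\mathbb R^3$, let $W^\downarrow$ consist of the points that lie in, or vertically below, the convex hull of $W$. A *witness* for a point $p$ in $E$ is a set $W$ of at most three vertices of $P(E)$ with $p\in W^\downarrow$.

If $p\in W^\downarrow$ for a set $W$ of constantly many vertices, then a witness can be selected from $W$ in constant time. Indeed, finding the highest convex combination of $W$ above $p$ is a linear program with three equations, and it has an optimal solution with at most three positive variables. We use this reduction without further comment.

### 2.1. Thinning an envelope

Let $|E|=m\ge2$. One *round* removes a set $I$ of functions and computes the envelope $E'$ of the others.

**Step 1.** Among the functions with at most 11 neighbours, select greedily a maximal set $I$ of pairwise non-neighbouring ones.

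**Step 2.** For each $\varphi\in I$, subdivide $\operatorname{cell}(\varphi)$ according to the minimum of the neighbours of $\varphi$. Unite adjacent pieces that belong to the same function. Give the *label* $\varphi$ to every vertex over $\operatorname{cell}(\varphi)$ that lies strictly above $\varphi$.

**Lemma 1.** *A round computes $E'$ in $O(m)$ time, and $1\le|E'|\le 23m/24$. Moreover:*

*(a) No point of $P(E')$ lies strictly above two functions of $I$.*

*(b) Given $p=(x,z)$ with a witness in $E'$, one can find in constant time the function $\varphi\in I$ with $\varphi(x)<z$, if there is one, and a witness in $E$ for $(x,\min\{z,E(x)\})$.*

**Proof.** The neighbour graph is planar, so more than $m/2$ functions have at most 11 neighbours. Hence $|I|\ge m/24$. The neighbours of a function of $I$ are not removed, so $E'$ is not empty.

Step 2 is correct if $E'$ equals the minimum $\mu$ of the neighbours of $\varphi$ on $\operatorname{cell}(\varphi)$. Suppose that $\chi(x)<\mu(x)$ for some $x\in\operatorname{cell}(\varphi)$ and some function $\chi$ of $E'$. Then $\chi$ is not a neighbour of $\varphi$. Take $y$ in the interior of $\operatorname{cell}(\chi)$. We have $\chi<\mu$ at both $x$ and $y$, hence on the whole segment between them. Since $\varphi(x)\le\chi(x)$ and $\varphi(y)>\chi(y)$, the segment contains a point at which $\varphi=\chi<\mu$. Just beyond that point $\chi<\varphi<\mu$, contradicting (3). Each removed cell has at most 14 sides and is treated in constant time, so the round takes $O(m)$ time.

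(a) For $\varphi\in I$, the set $\{x\in\Delta:\varphi(x)<E'(x)\}$ is open in $\Delta$, and by (3) it lies in $\operatorname{cell}(\varphi)$. Cells have disjoint interiors, so these sets are disjoint. It also follows that every vertex of $P(E')$ outside $P(E)$ has exactly one label. An unlabelled vertex lies in $P(E)\subseteq P(E')$ and is therefore a vertex of $P(E)$.

(b) Let $W$ be the witness and $\Lambda$ the set of its labels. Let $W_+$ consist of the unlabelled members of $W$ and the vertices of the facets of $P(E)$ that belong to $\Lambda$. This set has constant size. All of $W^\downarrow$ lies on or below every function of $I\setminus\Lambda$, so only $\Lambda$ has to be tested.

If $\varphi(x)<z$ for some $\varphi\in\Lambda$, then $x\in\operatorname{cell}(\varphi)$ by the proof of (a). Thus $(x,E(x))$ lies in the facet of $\varphi$, and hence in $W_+^\downarrow$.

Otherwise $p$ lies in $\Pi=W^\downarrow\cap P(E)$, which is the part of $W^\downarrow$ on or below the functions of $\Lambda$. Consider a vertex of $\Pi$. If it lies on a function of $\Lambda$, it is in the facet of that function. If not, it is a vertex of $W^\downarrow$ and hence an unlabelled member of $W$. So all vertices of $\Pi$ lie in $W_+^\downarrow$. The only unbounded direction of $\Pi$ is downward, and therefore $p\in W_+^\downarrow$. □

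Let $\operatorname{thin}(E)$ be the result of 33 rounds, where a round does nothing to an envelope of size at most 1. The intermediate envelopes are kept. Since $(23/24)^{33}<1/4$,

$$|\operatorname{thin}(E)|\le\max\{1,|E|/4\}. \tag{4}$$

### 2.2. The meet of two envelopes

The *meet* $E\wedge F$ is the pointwise minimum of $E$ and $F$. Its size is at most $|E|+|F|$.

**Lemma 2.** *For non-empty $E$ and $F$, one can compute $E\wedge F$ in $O(|E|+|F|)$ time, together with a witness in $E$ and a witness in $F$ for each of its vertices.*

**Proof.** The case $|E|=|F|=1$ is trivial. Assume that $|E|\ge|F|$ and $|E|\ge2$. Perform one round on $E$, and compute $R=E'\wedge F$ with its witnesses recursively. By Lemma 1(b) we find, for every vertex of $P(R)$, the function of $I$ that passes strictly below it, if there is one.

For $\varphi\in I$, let the *cap* of $\varphi$ be the part of $P(R)$ strictly above $\varphi$. Removing all caps gives $P(E\wedge F)$. The caps are open in $P(R)$ and disjoint by Lemma 1(a), so each cap avoids the closures of the others. They can therefore be clipped off one by one, each in time proportional to the number of edges at its vertices. This takes $O(|E|+|F|)$ time in total.

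Every new vertex lies on an edge of $P(R)$. Otherwise it would lie in the relative interior of a face of dimension at least two, on two planes of $I$ that are independent within that face. Some nearby point of the face would then be strictly above both planes, contradicting Lemma 1(a).

The witnesses of the endpoints of this edge (one endpoint, if the edge is vertical) give witnesses for the new vertex in $E'$ and $F$. All vertices of $P(E\wedge F)$ lie in $P(E)$, so Lemma 1(b) converts their witnesses in $E'$ into witnesses in $E$.

Finally, $|E'|+|F|\le\frac{47}{48}(|E|+|F|)$, so the total time is linear. □

Consequently, a witness for any point in $E\wedge F$ yields witnesses for that point in $E$ and in $F$ in constant time. One simply replaces each of its vertices by the stored witness.

### 2.3. Circuits of envelopes

A *circuit* is an acyclic family of *gates*, each holding an envelope. An input gate is empty or belongs to an index $j$. In the latter case it holds $\varphi_j$, or nothing if $G(j)=+\infty$. Every other gate has the form $\operatorname{thin}(X)$ or $X\wedge Y$ for earlier gates $X,Y$.

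The *sources* of a gate are the indices of the inputs from which it is derived. A gate is *exact* if no thinning occurs in its derivation. It then holds the envelope of all its sources.

The *weight* of a gate is one plus the sizes of its arguments. By Lemmas 1 and 2, the time and space needed to build a circuit are proportional to its total weight. The *search tree* of a gate is obtained by unfolding its definition until exact gates are reached.

**Lemma 3.** *Suppose that a gate $X$ of constant size has been built, along with the gates from which it is derived. For any $x\in\Delta$, a source $j$ of $X$ that minimizes $\varphi_j(x)$ can be found in time proportional to the size of the search tree of $X$.*

**Proof.** An empty gate has no source with finite value, so empty gates can be skipped. We traverse the search tree. To each gate we bring a number $z$, which is the value at $x$ of a known source of $X$, and a witness for $(x,z)$ in that gate.

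At $X$ we take $z=X(x)$ and find a witness directly. At a meet we pass $z$ to both arguments, converting the witness as in Section 2.2. At a thinning we undo the rounds with Lemma 1(b), which may lower $z$ to the value of another source. Each step takes constant time.

At a leaf of the search tree, $z$ is at most the value of every source of that leaf, because the leaf is exact. Every source of $X$ is a source of some leaf. Hence the least $z$ found at a leaf is the required minimum. □

The functions $\varphi_j$ become known only while (2) is being solved. We therefore build gates *on demand*: before searching $X$, we recursively build those gates in its derivation that are still missing. This requires only the sources of $X$, and no gate is built twice.

## 3. Improved algorithms for recursion (2)

Let $L=\lceil\log_2(n+2)\rceil$ and $N=2^L$. We use a complete binary tree with leaves $0,\dots,N-1$. Leaves have height 0, and a node counts as its own ancestor.

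Let $\alpha$ and $\beta\ge\alpha+2$ be leaves whose lowest common ancestor has height $h$. The leaves strictly between them are exactly those below

- the right siblings of the ancestors of $\alpha$ of height at most $h-2$, and
- the left siblings of the ancestors of $\beta$ of height at most $h-2$.

### 3.1. Lifetimes

For a lifetime $[a,b]$ of $j$, take $\alpha=a-1$ and $\beta=b+1$. Place a *left token* at $\alpha$ and a *right token* at $\beta$, both with index $j$ and *rank* $h-2$.

Fix one of the two kinds of token. For a node $v$ of height $\ell$, we want an exact gate $U(v)$ for the tokens below $v$ of rank at least $\ell$. This is not the meet of the gates of the children of $v$, because tokens of rank $\ell-1$ must be left out. Computing each $U(v)$ from scratch would cost an extra logarithmic factor, so we proceed as follows.

Let $s=\lceil\sqrt L\rceil$, and let $\ell^+$ be the least multiple of $s$ greater than $\ell$. A *balanced meet* of several gates is a balanced binary tree of meets.

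**Step 1.** For every rank $r$ and node $v$, form a gate $R(v,r)$ for the tokens below $v$ of rank exactly $r$. At a leaf it is a balanced meet of input gates. Elsewhere it is the meet of the corresponding gates of the children.

**Step 2.** Form a gate $\mathrm{Far}(v)$ for the tokens below $v$ of rank at least $\ell^+$. If $s$ divides $\ell$, it is a balanced meet of the $R(v,r)$ with $r\ge\ell^+$. Otherwise the children of $v$ have the same value of $\ell^+$, and it is the meet of their gates $\mathrm{Far}$.

**Step 3.** Let $\mathrm{Near}(v)$ be a balanced meet of the $R(v,r)$ with $\ell\le r<\ell^+$. Put $U(v)=\mathrm{Near}(v)\wedge\mathrm{Far}(v)$.

**Step 4.** For a node $u$ with sibling $v$, let $H(u)$ be $U(v)$. Here we use left tokens if $u$ is a right child, and right tokens otherwise. Let $Z(\text{root})$ be empty, and put
$$Z(u)=\operatorname{thin}(Z(\operatorname{parent}u))\wedge H(u).$$
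For every leaf $i$, let $Z^*(i)=\operatorname{thin}^L(Z(i))$.

**Lemma 4.** *This circuit has $O(NL+K)$ gates and weight $O((N+K)L)$. The sources of $Z^*(i)$ are exactly the indices with a lifetime containing $i$. This gate has size at most 1, and its search tree has size $O(L)$.*

**Proof.** Steps 1–3 create $O(L)$ gates per node and $O(K)$ gates at the leaves. The weight of each is at most one plus the number of tokens in its derivation. It therefore suffices to show that a token enters $O(L)$ of these gates.

In Step 1 a token enters $O(\log K)$ gates at its leaf and $L$ gates above it. Since $K=O(n^3)$, this is $O(L)$. In Steps 2 and 3 it enters $O(L)$ single meets. It also enters at most $L/s+1$ balanced meets in Step 2. In Step 3 a token of rank $r$ enters at most $s$ balanced meets, because their heights satisfy $r-s<\ell\le r$. Each of these balanced meets has depth $O(\log L)$. The total is $O(L+\sqrt L\log L)=O(L)$.

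In particular $\sum_u|H(u)|=O(KL)$. By (4),
$$|Z(u)|\le1+\tfrac14|Z(\operatorname{parent}u)|+|H(u)|.$$
Every node has at most two children, so summing over $u$ gives
$$\sum_u|Z(u)|\le2N+\tfrac12\sum_u|Z(u)|+\sum_u|H(u)|.$$
Hence $\sum_u|Z(u)|=O(N+KL)$. The final thinnings at leaf $i$ have weight $O(|Z(i)|+L)$. They leave at most one function, since $|Z(i)|\le N$.

The sources of $Z^*(i)$ are those of the gates $H(u)$ for the ancestors $u$ of $i$. By the description of the leaves between $\alpha$ and $\beta$, these are the stated indices. The gates $H(u)$ are exact, so the search tree has $O(L)$ nodes. □

### 3.2. Windows

Place $\varphi_j$ at leaf $j+1$. The window $[l,u]$ consists of the leaves strictly between $\alpha=l$ and $\beta=u+2$. Let $w'$ and $w$ be the children of their lowest common ancestor. The window is the part of $w'$ to the right of $\alpha$ together with the part of $w$ to the left of $\beta$. By symmetry it suffices to treat the second part.

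Let $E(v)$ be the exact gate for the leaves below $v$, formed as the meet of the gates of its children. Let $E^-(v)$ be the gate of the left sibling of $v$, or empty if there is none. We need the minimum over the gates $E^-(v)$ with $v$ on the path from $\beta$ up to, but excluding, $w$.

A single chain as in Step 4 above would bring in functions from outside $w$. A separate chain for every $w$ would have total weight of order $NL^2$. We therefore share short chains among all $w$, and give each $w$ only a chain that is thinner by a factor $L$.

Now let $s=\lceil\log_2L\rceil$, so that $4^s\ge L$. Call a node *major* if it is the root or if $s$ divides its height. Let $m(v)$ be the lowest major proper ancestor of $v$.

**Step 1.** For every node $v$ other than the root, put $X(v)=E^-(v)$ if its parent is major. Otherwise put
$$X(v)=\operatorname{thin}(X(\operatorname{parent}v))\wedge E^-(v).$$
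The sources of $X(v)$ are the functions below $m(v)$ that lie to the left of $v$.

**Step 2.** Form $\operatorname{thin}^s(E^-(v))$ and $\operatorname{thin}^s(X(v))$, once for each $v$. For a proper ancestor $w$ of $v$, let $Q(w,v)$ denote

- (i) $\operatorname{thin}^s(E^-(v))$, if $m(v)$ is a proper ancestor of $w$;
- (ii) $\operatorname{thin}^s(X(v))$, if (i) does not apply and $v$ is major;
- (iii) the empty gate, otherwise.

**Step 3.** Let $Y(w,w)$ be empty. For every proper descendant $v$ of $w$, put
$$Y(w,v)=\operatorname{thin}(Y(w,\operatorname{parent}v))\wedge Q(w,v).$$

**Lemma 5.** *This circuit has weight $O(NL)$. For a leaf $\beta$ below $w$, the sources of $Y(w,\beta)$ are exactly the functions below $w$ to the left of $\beta$. This gate has constant size, and its search tree has size $O(L)$.*

**Proof.** Let $v$ have height $\ell$. Clearly $|E^-(v)|\le2^\ell$. By (4) and induction from the top of the tree,
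$$|X(v)|\le1+\tfrac14\cdot4\cdot2^{\ell+1}+2^\ell\le4\cdot2^\ell.$$
Hence $|Q(w,v)|\le1+4\cdot2^\ell/L$. A second induction gives
$$|Y(w,v)|\le1+\tfrac14\Big(3+\frac{8\cdot2^{\ell+1}}{L}\Big)+1+\frac{4\cdot2^\ell}{L}\le3+\frac{8\cdot2^\ell}{L}.$$
In particular $|Y(w,\beta)|\le11$.

The gates of $v$ that do not depend on $w$ have weight $O(2^\ell+s)$. For each of the at most $L$ choices of $w$, Step 3 adds $O(1+2^\ell/L)$. The total weight is $\sum_vO(2^\ell+L)=O(NL)$.

Consider the path from $w$ down to $\beta$. Let $v_0$ be its highest major node, which exists because leaves are major. Case (i) applies exactly to the nodes after $w$, up to and including $v_0$. These contribute the functions below $w$ to the left of $v_0$. Case (ii) applies to the major nodes after $v_0$. These contribute, stretch by stretch, the functions below $v_0$ to the left of $\beta$. This proves the claim about the sources.

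The search tree contains $O(L)$ gates from Step 3. Case (i) occurs at most $s$ times and case (ii) at most $L/s+1$ times. Each occurrence unfolds into $O(s)$ gates before exact gates are reached. The total is $O(L+s^2)=O(L)$. □

### 3.3. The main result

**Theorem 6.** *If $\mathcal A$ is given as a union of $K$ windows and lifetimes, then all values $G(i)$ in (2), together with optimal predecessors, can be computed deterministically in $O((n+K)\log n)$ time and space.*

**Proof.** Lay out the circuit of Section 3.1, the circuit of Section 3.2 and its mirror image, without building any envelope. Then treat $i=1,\dots,n$ in turn. Search $Z^*(i)$ at $x_i$, and for each window of $i$ search the two gates that represent its parts. Add $A_i$ to the least value found.

By Lemmas 4 and 5, the sources of these gates are precisely the $j$ with $(j,i)\in\mathcal A$. All of them are smaller than $i$, so the gates can be built on demand, and Lemma 3 shows that the result is $G(i)$. There are at most $n+2K$ searches, each taking $O(L)$ time. Building all gates takes $O((N+K)L)$ time and space. □

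For $K=O(n)$ the time bound is optimal in the algebraic computation tree model, already for (1). Take positive reals $\xi_1,\dots,\xi_m,\eta_1,\dots,\eta_m$ and $n=2m$. For $1\le k\le m$ put
$$B_k=\eta_k^2,\qquad D_k=-2\eta_k,\qquad A_{m+k}=\xi_k^2,\qquad C_{m+k}=\xi_k,$$
and let all other coefficients be zero. Then $G(1)=\dots=G(m)=0$ and
$$G(m+k)=\min\{\xi_k^2,\ \min_j(\xi_k-\eta_j)^2\}.$$
These values decide whether the two sets of reals are disjoint, which needs $\Omega(m\log m)$ operations by Ben-Or [4].

## 4. Applications

We first note that each vertex can be stored as a triple of planes defining it, where the vertical walls of $\Delta$ count as planes. Every geometric test is then the sign of a fixed polynomial in the coefficients of constantly many functions, the corners of $\Delta$ and the query point.

Some of these numbers may therefore be multiples of powers of a symbol $M$. Each test then concerns a Laurent polynomial in $M$ with constantly many terms, and its leading coefficient gives the sign in constant time. In this way we simulate the run for all sufficiently large $M$.

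### 4.1. Recursion (1) with a side constraint

The second product can be exchanged for a further restriction on the arcs. We use the known exponential encoding of inequalities (see Chan, Larsen and Pătraşcu [8]).

**Corollary 7.** *Let $\kappa_j$ and $\theta_i$ be arbitrary reals, and let $\mathcal A$ be a union of $K$ windows and lifetimes. Recursion (1), restricted to the arcs $(j,i)\in\mathcal A$ with $\kappa_j\le\theta_i$, can be solved in $O((n+K)\log n)$ time.*

**Proof.** Sort the $\kappa_j$ and $\theta_i$ together, placing the $\kappa_j$ first in case of ties, and replace them by their positions in this order. Put $D_j'=M^{\kappa_j}$ and $C_i'=M^{-\theta_i}$. The product $C_i'D_j'$ is at most $1/M$ if the constraint holds, and at least $M$ if it fails.

For large $M$, the index found for state $i$ therefore satisfies the constraint whenever some admissible $j$ with finite $G(j)$ does. It also minimizes the original expression among those $j$. We compute $G(i)$ from this index without the second product, and put $G(i)=+\infty$ if no index is found or the index violates the constraint. □

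In particular, (1) takes $O(n\log n)$ time when every $j$ has a lifetime and every $i$ simultaneously imposes a bound $j\ge l_i$.

### 4.2. Extensions of ELS

Consider $T$ periods with positive demands $d_t$, and write $d_{\tau t}=d_\tau+\dots+d_t$. In a *zero-inventory plan*, a lot produced in period $\tau$ covers exactly the demands of periods $\tau,\dots,t$ for some $t$. Suppose that such a lot costs

$$f_\tau+r_\tau d_{\tau t}+r_\tau'd_{\tau t}', \tag{5}$$

where $d'$ is a second sequence. This form covers two models.

- Two products with demands $d$ and $d'$ share a set-up and are always replenished together.
- The holding cost rate $h_\tau$ belongs to the lot, for instance because it depends on the price $p_\tau$ paid. A unit used in period $k$ then costs $p_\tau+h_\tau(k-\tau)$, so we take $r_\tau=p_\tau-\tau h_\tau$, $r_\tau'=h_\tau$ and $d_k'=kd_k$.

A minimum lot size, a capacity and a shelf life, all depending on $\tau$, confine $t$ to an interval $[a_\tau,b_\tau]$. Its ends can be found by binary search and need not be monotone in $\tau$.

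**Corollary 8.** *With lot costs (5) and arbitrary intervals $[a_\tau,b_\tau]$, a cheapest zero-inventory plan can be found in $O(T\log T)$ time.*

**Proof.** The forward recursion is (2) with $i=t$, $j=\tau-1$ and
$$A_i=0,\quad B_j=f_\tau-r_\tau d_{1,\tau-1}-r_\tau'd_{1,\tau-1}',\quad (C_i,C_i')=(d_{1t},d_{1t}'),\quad (D_j,D_j')=(r_\tau,r_\tau').$$
State $j$ has the lifetime $[a_\tau,b_\tau]$, so Theorem 6 applies with $K\le T$. □

In these models the zero-inventory rule is a real restriction. The corollary says nothing about plans that violate it.

### 4.3. Nearest neighbours

A *query* asks for the least of a set of affine functions at a point of the plane that is not known in advance. Nearest neighbour queries are a special case, since $\|x-p\|^2-\|x\|^2$ is affine in $x$. The same holds for farthest neighbours.

**Corollary 9.** *The following bounds hold deterministically, with $O(n\log n)$ space.*

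*(a) An initially empty set undergoes $n$ updates, where $n$ is known and each insertion announces which update, if any, will delete the function. The updates take $O(n\log n)$ time in total. A query on the present or any earlier version takes $O(\log n)$ time in the worst case.*

*(b) After $O(n\log n)$ preprocessing of a sequence of $n$ functions, a query on any contiguous subsequence takes $O(\log n)$ time in the worst case.*

**Proof.** Let $\Delta$ have corners $(-M,-M)$, $(3M,-M)$ and $(-M,3M)$, so that it contains any given point for large $M$. Part (b) follows from Lemmas 3 and 5 by building all gates.

For (a), the lifetime of a function is the set of versions that contain it. Place its tokens when it is inserted, and build $Z^*(i)$ on demand after update $i$. The balanced meets at the leaves are laid out when they are first needed. All tokens in the derivation of $Z^*(i)$ belong to functions of version $i$, so no later insertion affects a gate that has been built. Lemmas 3 and 4 now give the bounds. □

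Part (a) removes the factor $\log^\varepsilon n$ from the semi-online update time and from the offline persistent construction time of [15]. It also applies to arbitrary planes.

## 5. Recursion (1) with presorted coefficients

The lower bound of Section 3.3 no longer applies once the coefficients have been sorted. We combine the algorithm of [17] with van Emde Boas trees [16], which support updates and predecessor searches on integers up to $n$ in $O(\log\log n)$ time. We also use the familiar grouping into blocks of logarithmic size (cf. Willard [19]).

**Theorem 10.** *If the sorted orders of the $C_i$ and of the $D_j$ are given, then (1) can be solved deterministically in $O(n\log\log n)$ time.*

**Proof.** As in [17], keep the envelope as a list of lines and breakpoints. Once the slope of a new line has been located in this list, some adjacent lines and breakpoints are deleted, and then at most two breakpoints are created. There are $O(n)$ such changes in all. Slopes are located with a van Emde Boas tree on their ranks. It remains to locate each $C_i$ among the breakpoints.

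Let $\lambda=\lceil\log_2(n+1)\rceil$. We cut the axis into slabs by a list of *dividers*. Each slab stores fewer than $2\lambda$ breakpoints in a balanced tree, and no slab is empty unless it is the only one. A slab that becomes empty is united with an adjacent one.

The two list neighbours of a new breakpoint thus lie in the same slab or in adjacent slabs, and one comparison determines its slab. At an end of the list, it belongs to the outermost slab. A slab that reaches $2\lambda$ breakpoints is halved by a new divider in $O(\lambda)$ time. Each halving is preceded by at least $\lambda$ insertions into that slab, so there are $O(n/\lambda)$ halvings.

For each new divider $\delta$, a binary search finds the number $\rho(\delta)$ of coefficients $C_i$ smaller than $\delta$. These searches take $O(n)$ time in total. If $C_i$ has position $k$ in the sorted order, then $\delta\le C_i$ holds exactly when $\rho(\delta)<k$.

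A second van Emde Boas tree stores, for each value of $\rho$ that occurs, the last divider with that value. Dividers with equal values are consecutive, so each change of a divider needs $O(1)$ operations on this tree. One search in it gives the slab of $C_i$, and one search within the slab gives the line. Both take $O(\log\log n)$ time. □

If the $C_i$ and $D_j$ are integers that fit in a word, Han's algorithm [14] sorts them within the same bound. Using general integer search trees [3] directly would give $O(n\sqrt{\log n/\log\log n})$.

## 6. Summary and concluding remarks

The $O(n\log n)$ bound of [17] extends to costs with two product terms and to arc sets formed by $O(n)$ arbitrary windows and lifetimes. The method carries a witness of three vertices through a circuit of envelopes, at constant cost per gate.

Some limitations remain. Theorem 6 uses $O((n+K)\log n)$ space, whereas the algorithm of [17] for (1) uses linear space. Its constants are large, and we have made no computational experiments. With two products we can treat the union of window arcs and lifetime arcs, but not their intersection. We also do not know whether the bound of Theorem 10 can be made linear.
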